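\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cantor}{\{0,1\}^{\nats}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\DIS}{\mathrm{DIS}}
\newcommand{\nn}{\mathrm{nn}}
\newcommand{\alg}{\ensuremath{\mathsf{MetAct}}}
\newcommand{\Test}{\ensuremath{\mathsf{Test}}}
\newcommand{\Simulate}{\ensuremath{\mathsf{Simulate}}}
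\newcommand{\Select}{\ensuremath{\mathsf{Select}}}

\title{When Active Learning Always Helps:\\ Metric Spaces and Cantor Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the concept classes for which every passive learner can be converted into an active learner that needs asymptotically fewer labels, under every marginal distribution. Such conversions were known for VC classes. We prove that a measurable class admits one if and only if it does not shatter a Cantor set, in the sense of cutting out all of its open subsets or all of its closed subsets. Equivalently, for every marginal there is a metric in which all concepts have boundaries of probability zero. When this holds, a single metric algorithm matches any passive learner with a vanishing fraction of its labels, even under uniform label noise of unknown rate. When it fails, there is a marginal on which no active learner improves on the passive $1$-nearest-neighbor rule by more than a constant factor for all targets.
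\end{abstract}

\section{Introduction}

A pool-based active learner sees unlabeled examples for free and pays only for the labels that it asks for. The basic question about this model is when the freedom to choose reduces the number of labels. \citet{KSU18} raised it for non-parametric methods in the absence of distributional assumptions. They gave an active nearest-neighbor learner for general metric spaces that matches the error bound of a margin-based passive learner up to a constant factor, and uses fewer labels in certain regimes.

That result compares one active learner with one passive bound. The strongest form of the question asks to beat the \emph{actual} performance of \emph{every} passive learner, on every marginal distribution and every target in a class. \citet{Han12} calls a procedure that does this a \emph{universal activizer}, and proves that every class of finite VC dimension has one. Non-parametric classes have infinite VC dimension, and to our knowledge no characterization of the classes with a universal activizer was known. We provide one here. Metric spaces turn out to be the general case: whenever a universal activizer exists, one can be obtained by running a fixed algorithm in a suitable metric.

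\textbf{Our contributions}. Our main result, Theorem~\ref{thm:main}, states that a measurable class has a universal activizer if and only if it does not shatter a Cantor set. It rests on three results.
\begin{itemize}
\item In any separable metric space, our algorithm \alg\ (Metric Activizer) activizes every passive learner on every instance whose decision boundary has probability zero (Theorem~\ref{thm:metric}). No bound on dimension, smoothness or margin is needed, and the labels may carry uniform noise of unknown rate.
\item If a class does not shatter a Cantor set, then every marginal has a metric in which all the concepts have null boundaries (Theorem~\ref{thm:dichotomy}).
\item If a class shatters a Cantor set, then on some marginal every active learner has a target on which it is no better, up to a constant factor and at all small error levels, than the passive $1$-nearest-neighbor rule (Theorem~\ref{thm:lower}).
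\end{itemize}
Thus a class has a universal activizer as soon as it shatters no \emph{infinite} set, and even that is not necessary. For example, the signs of real-analytic functions on $\reals^d$ have a universal activizer, whereas the signs of infinitely differentiable functions do not.

\textbf{Our approach}. \alg\ finds balls on which the target appears to be constant, fills in the labels inside them, and queries only the remaining points. This yields a short list of large labeled samples, one of which has exactly the distribution that the passive learner expects. An active model-selection step chooses among the resulting classifiers. To find the metric, we try to split the class into countably many subclasses with small regions of disagreement. If this is impossible, a Baire category argument gives a family of concepts whose labels can be flipped at one place after another without disturbing earlier choices. The limit of these flips is a shattered Cantor set.

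\textbf{Paper structure}. Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:main} the main results. Sections~\ref{sec:simulate} and~\ref{sec:select} describe and analyze \alg. The metric is constructed in Section~\ref{sec:metric}, and the lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:proof} assembles the main theorem, and Section~\ref{sec:discussion} discusses its limits.

\subsection{Related Work}

The closest work is on activized learning. \citet{BHV10} showed that for VC classes and a known marginal, active learning asymptotically improves on passive learning for each fixed target. \citet{Han12} removed the need to know the marginal, and \citet{YH13} extended the result to uniform noise. We use their framework, and three ideas from this line of work: feeding inferred labels to the passive learner, adding artificial noise to those labels, and comparing classifiers on points where they disagree. Countable decompositions of a class also appear in \citet{BHV10}. \citet{HKMV24} classify the optimal universal rates of active learning, and \citet{Han25} determines the first-order minimax label complexity of agnostic active learning. These results concern the best rate over a class, rather than a comparison with each passive learner on each instance.

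Minimax rates for non-parametric active learning are known under smoothness and noise conditions \citep{CN08,LCK17}. Labeling the homogeneous regions of a metric space without querying them is the principle of cluster-based active learning \citep{DH08,UWB13,KUB15}; see also \citet{DF23}. In particular, \citet{UWB13} use it to prepare samples for a passive learner. Our simulation step follows the same principle. The observation that small hidden regions defeat active learners is classical \citep{Das05}.

\citet{AN12} proved that separable VC classes have finite bracketing numbers, and \citet{vH13} characterized the separable classes that have finite bracketing numbers under all marginals. Theorem~\ref{thm:dichotomy} is a counterpart for countably many brackets. Its proof combines the usual kernel argument for coverings by closed sets \citep[see][]{Sol94} with a construction of perfect sets in the tradition of \citet{Egg54}.

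\subsection{A Remark on Unlabeled Data}

As in \citet{Han12}, the pool is an infinite i.i.d.\ sequence. Given a metric, \alg\ reads only finitely many pool points. The activizer for a general class first recovers the marginal from the entire pool, in order to choose the metric. Our theorem for general classes is therefore information-theoretic, and does not replace the explicit algorithms known for VC classes. The lower bound holds even for learners that are told the marginal.

\section{Preliminaries}\label{sec:prelim}

We fix the learning model in Section~\ref{sec:setting}, relate metrics to countable families of sets in Section~\ref{sec:bases}, and define activizers in Section~\ref{sec:activizers}.

\subsection{Setting and Notation}\label{sec:setting}

The instance space $\cX$ is a standard Borel space, such as a Borel subset of a complete separable metric space. A classifier is a Borel map $\cX\to\{-1,1\}$. Following \citet{BHM21}, a class is \emph{measurable} if it has the form $\cC=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ is standard Borel and $(\theta,x)\mapsto f_\theta(x)$ is Borel. For $E\subseteq\Theta\times\cX$, we write $E_\theta$ for the section at $\theta$. For a finite binary string $u$, the \emph{cylinder} $[u]\subseteq\cantor$ consists of the sequences that extend $u$.

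An \emph{instance} is a triple $(\mu,f,\alpha)$ of a marginal distribution on $\cX$, a target classifier, and a noise rate $\alpha\in[0,1/2)$. The pool $X_1,X_2,\ldots$ is drawn i.i.d.\ from $\mu$. Independently for each $i$, the label $Y_i$ is $-f(X_i)$ with probability $\alpha$, and $f(X_i)$ otherwise. We set
\[
\sigma:=1-2\alpha,\qquad \risk(h):=\mu(h\neq f).
\]
The excess error of $h$ over the Bayes error is $\sigma\cdot\risk(h)$.

With budget $n$, a passive learner receives $(X_i,Y_i)_{i\le n}$. An active learner receives the pool and adaptively requests at most $n$ labels. Learners are measurable and may be randomized. On a fixed instance, $R(n)$ denotes the expected risk of a learner with budget $n$, and its \emph{label complexity} is
\[
\Lambda(\epsilon):=\min\{n: R(n')\le\epsilon\text{ for all }n'\ge n\}.
\]
The subscripts $p$ and $a$ refer to the passive and the active learner.

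\subsection{Boundaries and Bases}\label{sec:bases}

Fix $\mu$. A Borel set is \emph{pure} for $f$ if $f$ is almost everywhere constant on it. A sequence of Borel sets $B_1,B_2,\ldots$ is a \emph{basis} for $(\mu,f)$ if its pure members cover almost all of $\cX$. It is a basis for $(\mu,\cC)$ if this holds for every $f\in\cC$.

A metric $\rho$ on $\cX$ is \emph{admissible} if it is separable and its Borel sets are those of $\cX$. The \emph{boundary} of $f$ is the closed set
\[
\partial_\rho f:=\{x: \text{no ball of positive radius around $x$ is pure for } f\}.
\]
It is contained in the topological boundary of $\{f=1\}$. The \emph{standard balls} of $\rho$ are the open balls with rational radii and centers in a fixed countable dense set, listed in a fixed order.

For $\cC'\subseteq\cC$, let $\DIS(\cC')$ be the essential union of the sets $\{f\ne g\}$ with $f,g\in\cC'$. This is the smallest Borel set, modulo null sets, that contains each of them modulo null sets. We call $\cC'$ \emph{$\gamma$-thin} if $\mu(\DIS(\cC'))\le\gamma$.

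\begin{lemma}\label{lem:basis}
If $\rho$ is admissible and $\mu(\partial_\rho f)=0$, then the standard balls are a basis for $(\mu,f)$. Moreover, for any $\mu$ and $\cC$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some admissible metric $\rho$ has $\mu(\partial_\rho f)=0$ for all $f\in\cC$.
\item There is a basis for $(\mu,\cC)$.
\item For every $\gamma>0$, the class $\cC$ is a countable union of $\gamma$-thin subclasses.
\end{enumerate}
\end{lemma}

\begin{proof}
A point $x\notin\partial_\rho f$ has a pure ball around it. This ball includes a standard ball containing $x$, which is then pure too. This proves the first claim, and that (i) implies (ii).

Assume (ii). Add to the basis countably many sets that separate points and generate the $\sigma$-algebra, and let $\rho(x,x'):=\sum_k2^{-k}\,|\one[x\in B_k]-\one[x'\in B_k]|$. This metric is admissible and makes each $B_k$ open. Hence no point of a pure $B_k$ is in the boundary, which gives (i). Next, consider finite lists of pairs $(k,y)$ whose sets $B_k$ together have mass at least $1-\gamma$. For each list, the concepts that equal $y$ almost everywhere on $B_k$, for all listed pairs, form a $\gamma$-thin class. These countably many classes cover $\cC$, which gives (iii).

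Assume (iii). For each $\gamma\in\{1,1/2,1/3,\ldots\}$ and each nonempty class $\cC'$ in the corresponding cover, pick $g\in\cC'$ and take the two sets $\{g=\pm1\}\setminus\DIS(\cC')$. They are pure for all of $\cC'$ and have total mass at least $1-\gamma$. Together these sets form a basis.
\end{proof}

\subsection{Activizers}\label{sec:activizers}

\begin{definition}
An active learner \emph{activizes} a passive learner on an instance if, for every integer $K\ge1$ and every $c>1$,
\begin{equation}\label{eq:act}
R_a(n)\le c\,R_p(Kn)+\exp(-n^{1/20})\qquad\text{for all sufficiently large } n.
\end{equation}
A \emph{universal activizer} for $\cC$ is an active learner that takes a passive learner as a subroutine, and activizes it on every instance $(\mu,f,\alpha)$ with $f\in\cC$.
\end{definition}

Following \citet{Han12}, an instance is \emph{nontrivial} for a passive learner if $\Lambda_p(\epsilon)$ grows faster than every power of $\log(1/\epsilon)$; we also require it to be finite for all $\epsilon>0$. Some such restriction is needed to compare label complexities, since a passive learner might output the target without looking at the data. On a nontrivial instance, \eqref{eq:act} implies that for every $c>1$,
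\begin{equation}\label{eq:littleo}
\Lambda_a(c\epsilon)=o(\Lambda_p(\epsilon))\qquad\text{as }\epsilon\to0.
\end{equation}
Indeed, suppose that \eqref{eq:act} holds with the constant $(1+c)/2$ for $n\ge n_0$. Then $R_a(n)\le c\epsilon$ once $n$ exceeds $n_0$, $\Lambda_p(\epsilon)/K$ and $\ln^{20}(2/((c-1)\epsilon))$. So the ratio of the two label complexities has limit superior at most $1/K$, and $K$ is arbitrary. The original definition asks only for \eqref{eq:littleo}, with $\alpha=0$ and some instance-dependent $c$. We will see that both definitions single out the same classes.

\section{Main Results}\label{sec:main}

There is only one obstruction to activization.

\begin{definition}\label{def:cantor}
A class $\cC$ \emph{shatters a Cantor set} if there are a Borel injection $\varphi:\cantor\to\cX$ and a label $y$ such that, for every open $V\subseteq\cantor$, some $f\in\cC$ satisfies
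\[
\{z: f(\varphi(z))=y\}=V.
\]
\end{definition}

If $\cX$ is a Polish space, then $\varphi$ is continuous on a dense $G_\delta$ set \citep[Theorem 8.38]{Kec95}, and hence on a smaller Cantor set. So the definition says that on some homeomorphic copy of the Cantor set in $\cX$, the sets $\{f=1\}$ cut out all relatively open subsets or all relatively closed subsets.

\begin{theorem}[Main result]\label{thm:main}
For a measurable class $\cC$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cC$ has a universal activizer.
\item For every marginal $\mu$ and every passive learner, there is an active learner that satisfies \eqref{eq:littleo}, for some $c=c(f)$, on each nontrivial instance $(\mu,f,0)$ with $f\in\cC$.
\item For every $\mu$ and $K$, there is a procedure that makes $n$ queries and outputs labels for $X_1,\ldots,X_{Kn}$, such that on each instance $(\mu,f,0)$ with $f\in\cC$, all these labels are correct with probability tending to $1$ as $n\to\infty$.
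\item For every $\mu$, there is an admissible metric $\rho$ such that $\mu(\partial_\rho f)=0$ for all $f\in\cC$.
\item $\cC$ does not shatter a Cantor set.
\end{enumerate}
\end{theorem}

The activizer in (a) is \alg, listed in Algorithm~\ref{alg:main}. It splits its budget among three procedures, each of which uses at most $n/3$ labels in total. Whenever a procedure needs fresh points, it takes them from a block of the pool reserved in advance for that purpose.

\begin{algorithm}[h]
\caption{\alg: Metric Activizer}\label{alg:main}
\textbf{Input:} budget $n$, passive learner $\cA$, sets $B_1,B_2,\ldots$ (in a metric space, the standard balls).
\begin{enumerate}[nosep]
\item Set $L\leftarrow\lceil\ln n\rceil$ and $\tau\leftarrow n^{-2/5}$. Let the list $\cH$ hold one constant classifier.
\item Run \Test\ (Section~\ref{sec:simulate}).
\item For $K=1,\ldots,L$ and each sample $S$ returned by $\Simulate(K)$ (Section~\ref{sec:simulate}), append $\cA(S)$ to $\cH$. All calls to $\cA$ share one independent random seed.
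\item Output $\Select(\cH)$ (Section~\ref{sec:select}).
\end{enumerate}
\end{algorithm}

The guarantee for \alg\ does not involve a concept class.

\begin{theorem}[Guarantee for \alg]\label{thm:metric}
\alg\ activizes every passive learner on every instance $(\mu,f,\alpha)$ such that its input sets are a basis for $(\mu,f)$. In particular, in a separable metric space it does so whenever $\mu(\partial_\rho f)=0$. The value of $n$ from which \eqref{eq:act} holds does not depend on the passive learner.
\end{theorem}

For instance, in $\reals^d$ one fixed algorithm handles all marginals with a density and all targets whose topological boundary has zero volume. In a separable Hilbert space, one algorithm handles all instances with a positive margin. For arbitrary marginals the metric is supplied by the next result.

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
If a measurable class $\cC$ does not shatter a Cantor set, then there is a basis for $(\mu,\cC)$ for every $\mu$. The basis can be chosen so that each set $\{(\mu,x):x\in B_k(\mu)\}$ is Borel.
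\end{theorem}

The dependence on $\mu$ cannot be dropped, even for closed halfplanes. Suppose one sequence were a basis for all marginals. Then each closed halfplane $H$ would be a union of sets $B_k$. Otherwise, take $x\in H$ in no $B_k\subseteq H$, and place atoms at $x$ and at a point of $B_k\setminus H$ for each $B_k\ni x$; no pure set then contains $x$. So some $B_k\subseteq H$ contains two points of the line bounding $H$, and this line carries an edge of the convex hull of $B_k$. But only countably many lines do so.

In the other direction, shattering a Cantor set rules out any asymptotic saving over a standard passive learner.

\begin{theorem}[Active lower bound]\label{thm:lower}
Suppose that $\cC$ shatters a Cantor set. There are a marginal $\mu$, carried by this set, and a metric on the set with the following property. For every active learner there is an $f\in\cC$ such that, on the instance $(\mu,f,0)$ and for all sufficiently small $\epsilon$,
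\[
\Lambda_a(\epsilon)\ge 2^{-14}\epsilon^{-2}\qquad\text{and}\qquad 2^{-14}\epsilon^{-2}\le\Lambda_{\nn}(\epsilon)\le 82\,\epsilon^{-2}.
\]
Here $\Lambda_\nn$ is the label complexity of the passive $1$-nearest-neighbor rule.
\end{theorem}

Conditions (d) and (e) are often easy to check.

\begin{corollary}\label{cor:examples}
The following classes have universal activizers:
\begin{enumerate}[nosep]
\item every measurable class that shatters no infinite set, that is, realizes all labelings of none;
\item countable unions and finite Boolean combinations of measurable classes that have universal activizers;
\item the sets $\{g>0\}$, where $g$ ranges over the real-analytic functions on $\reals^d$.
\end{enumerate}
The sets $\{g>0\}$ with $g\in C^\infty(\reals^d)$ do not have one, nor do the closed convex subsets of the plane.
\end{corollary}

\section{Simulating a Large Sample}\label{sec:simulate}

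The mean label on a set has absolute value at most $\sigma$, with equality exactly when the set is pure. \Test\ uses this to estimate $\sigma$ and to decide which sets to trust. \Simulate\ then labels $Kn$ points, using the shortest prefix of the sequence whose trusted sets cover nearly all the mass. The choice of the \emph{shortest} prefix matters. Sets late in the sequence may be trusted wrongly, but for fixed $K$ only a bounded number of sets will be used.

\begin{algorithm}[h]
\caption{\Test}
\begin{enumerate}[nosep]
\item Query $\lfloor n/3\rfloor$ fresh points, called the \emph{test points}.
\item Call $k\le L$ \emph{large} if $B_k$ holds at least $n^{9/10}$ test points. For large $k$, let $s_k$ be their mean label.
\item Set $\hat\sigma\leftarrow\max\{|s_k|:k\text{ is large}\}$, or $0$ if no index is large.
\item Call $k$ \emph{trusted} if it is large and $|s_k|\ge\hat\sigma-2\tau$.
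\item For $k\le L$, let $W_k$ be the union of the sets $B_i$ with $i\le k$ trusted.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\Simulate(K)$}
\begin{enumerate}[nosep]
\item Set $m\leftarrow Kn$ and $\gamma\leftarrow1/(12K^3)$. Let $k\le L$ be least such that at most a $\gamma$-fraction of the test points lie outside $W_k$. If there is no such $k$, return nothing.
\item Take $m$ fresh points. If more than $2\gamma m$ lie outside $W_k$, return nothing. Otherwise query those that lie outside.
\item Label each of the $M$ remaining points by the sign of $s_i$, for the first trusted $B_i$ containing it. Rank these $M$ points uniformly at random.
\item For each integer $r\in[0,M]$ with $|r-(1-\hat\sigma)M/2|\le2\tau m$, return the sample $S_r$ of all $m$ points, in pool order, in which the labels of the $r$ top-ranked points are flipped.
\end{enumerate}
\end{algorithm}

All the calls to \Simulate\ together use at most $\sum_K n/(6K^2)<n/3$ labels. In this section and the next, constants in $\Omega(\cdot)$ and thresholds for $n$ may depend on the instance, the basis, $K$ and $c$.

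\begin{lemma}\label{lem:simulate}
Let $B_1,B_2,\ldots$ be a basis for $(\mu,f)$, and fix $K$. For large $n$, one can define on the same probability space a sample $S^*$, distributed exactly as $Kn$ i.i.d.\ labeled examples, that is returned by $\Simulate(K)$ with probability $1-\exp(-\Omega(n^{1/10}))$. If $\alpha=0$, then with the same probability $S_0$ is returned and all its labels are correct.
\end{lemma}

\begin{proof}
Let $W_k^*$ be the union of the pure sets of positive mass among $B_1,\ldots,B_k$. Fix $k^*$ with $\mu(W^*_{k^*})\ge1-\gamma/2$, and let $n$ be so large that $L\ge\max(K,k^*)$. For $B_k$ of positive mass, its expected label is $\bar s_k:=\sigma\,\E[f(X)\mid X\in B_k]$. Let $E$ be the event that
\begin{enumerate}[nosep]
\item the large indices in $\{1,\ldots,k^*\}$ are exactly those with $\mu(B_k)>0$;
\item $|s_k-\bar s_k|\le\tau$ for every large $k\le L$;
\item for all $k\le k^*$, the fraction of test points in $W_k^*$ is within $\tau$ of $\mu(W_k^*)$.
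\end{enumerate}
Almost surely no null set is large. By Hoeffding's inequality, the first item fails with probability $e^{-\Omega(n)}$ and the third with probability $\exp(-\Omega(n^{1/5}))$. For the second, condition on which test points fall in $B_k$; this gives a failure probability of at most $2L\exp(-n^{1/10}/2)$.

Assume $E$. Some pure set is large, so $|\hat\sigma-\sigma|\le\tau$. A pure set of positive mass with $k\le k^*$ has $|s_k|\ge\sigma-\tau\ge\hat\sigma-2\tau$. It is therefore trusted, and $s_k$ has the right sign once $\tau<\sigma$. There are finitely many impure sets with $k\le k^*$, and for large $n$ each has $|\bar s_k|<\sigma-4\tau$. Then $|s_k|<\sigma-3\tau\le\hat\sigma-2\tau$, so none is trusted. Hence $W_k=W_k^*$ for all $k\le k^*$. Once $\tau\le\gamma/2$, the third item shows that \Simulate\ chooses some $k\le k^*$, and that $\mu(W_k)\ge1-\gamma-\tau$.

Now condition on the test data, with $E$ holding. The $m$ fresh examples are i.i.d., and step~3 almost surely gives the label $f(x)$ to each point $x\in W_k$. Let $r^*$ be the number of these $M$ points whose hidden label is noisy. Define $S^*$ in the same way as $S_{r^*}$, with the true labels outside $W_k$, whether or not the procedure returns it. Given the points, the labels outside $W_k$, and $r^*$, the noisy points in $W_k$ form a uniformly random subset of size $r^*$. So do the points flipped in $S^*$. Thus $S^*$ has the same law as the truly labeled block. When $E$ fails, let $S^*$ be the truly labeled block itself.

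On $E$, Hoeffding's inequality shows that with conditional probability at least $1-3e^{-2\tau^2m}$, at most $(\gamma+2\tau)m\le2\gamma m$ points lie outside $W_k$, and $|r^*-\alpha M|\le\tau m$. Since $|\alpha-(1-\hat\sigma)/2|\le\tau/2$, the sample $S^*$ is then returned. If $\alpha=0$, then $r^*=0$, which gives the last claim.
\end{proof}

\section{Model Selection}\label{sec:select}

For large $n$, the list $\cH$ has length
\[
N\le1+\sum_{K\le L}(4\tau Kn+1)\le n^{2/3}.
\]
The best risk in the list may be far below $1/n$, so a validation sample cannot identify a good classifier. \Select\ instead runs a knockout tournament, with $\lceil\log_2N\rceil$ rounds and $N-1$ matches. Let $q:=\lfloor n/(3N)\rfloor$. In a match between $h$ and $h'$, it inspects $2^n$ fresh points and queries the first $q$ on which $h\ne h'$, or all such points if there are fewer. The classifier that agrees with more of these labels wins, and ties are broken arbitrarily. This uses at most $n/3$ labels.

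\begin{lemma}\label{lem:select}
Fix $c>1$. For large $n$ and any list $\cH$ of at most $n^{2/3}$ classifiers, with probability $1-\exp(-\Omega(n^{1/10}))$,
\[
\risk(\Select(\cH))\le c\min_{h\in\cH}\risk(h)+e^{-\Omega(n)}.
\]
\end{lemma}

\begin{proof}
Let $\delta:=n^{-1/10}$ and $\kappa:=(\sigma+\delta)/(\sigma-\delta)$. For large $n$ we have $\delta<\sigma$ and $q\ge n^{3/10}$. Condition on the past, and consider a match between $h$ and $h'$ with risks $a\le a'$. Let $\Delta:=\mu(h\ne h')$, so that $a'-a\le\Delta\le a+a'$. We claim that the winner has risk at most $\kappa a+2n2^{-n}$, except with probability $e^{-n/4}+\exp(-n^{1/10}/2)$.

If $\Delta\le2n2^{-n}$, both classifiers meet this bound. The same holds if $\sigma(a'-a)\le\delta\Delta$, since then $a'\le\kappa a$. In the remaining case, a Chernoff bound shows that at least $n\ge q$ points of disagreement are found, except with probability $e^{-n/4}$. The first $q$ are i.i.d.\ from the region of disagreement, where
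\[
\E[Yh(X)\mid h(X)\ne h'(X)]=\sigma(a'-a)/\Delta>\delta.
\]
By Hoeffding's inequality, $h$ wins except with probability $e^{-q\delta^2/2}$. This proves the claim.

Take a union bound over the matches. After $t=\lceil\log_2N\rceil$ rounds, the survivor has risk at most $\kappa^t(\min_{\cH}\risk+2nt2^{-n})$. Finally, $\kappa^t\to1$, because $\kappa=1+O(n^{-1/10})$ and $t=O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Fix $K$ and $c$. \Select\ uses examples independent of $\cH$. By Lemmas~\ref{lem:simulate} and~\ref{lem:select}, with probability $1-\exp(-\Omega(n^{1/10}))$ the output has risk at most $c\cdot\risk(\cA(S^*))+e^{-\Omega(n)}$. The risk never exceeds $1$, and $\E[\risk(\cA(S^*))]=R_p(Kn)$. Taking expectations gives \eqref{eq:act}, and none of the estimates depends on $\cA$. The statement for metric spaces follows from Lemma~\ref{lem:basis}.
\end{proof}

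\section{Constructing the Metric}\label{sec:metric}

We now prove Theorem~\ref{thm:dichotomy}. If $\cX$ is countable, the singletons are a basis for every instance. Otherwise $\cX$ is Borel isomorphic to $\cantor$, and throughout this section we take $\cX=\cantor$. The marginal is fixed in Sections~\ref{sec:regular} and~\ref{sec:flip}, and varies in Section~\ref{sec:uniform}.

\subsection{A Topology on the Concepts}\label{sec:regular}

A shattered Cantor set may well be a null set, so convergence in measure gives no control over the labels on it. The next lemma provides closed sets that certify labels at individual points. We say that sets $E_\theta$ \emph{vary continuously} if $\mu(E_\theta\triangle E_{\theta'})\to0$ whenever $\theta'\to\theta$.

\begin{lemma}\label{lem:regular}
There are a Polish topology on $\Theta$ and closed sets $F^{i,y}\subseteq\Theta\times\cX$, for $i\ge1$ and $y\in\{-1,1\}$, such that
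\begin{enumerate}[nosep]
\item $F^{i,y}_\theta\subseteq\{f_\theta=y\}$ and $\mu(\{f_\theta=y\}\setminus F^{i,y}_\theta)\le1/i$ for every $\theta$;
\item the sets $F^{i,y}_\theta$ and $\{f_\theta=y\}$ vary continuously with $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a subset of $\Theta\times\cX$ \emph{simple} if its complement is a countable union of rectangles $T\times[u]$ with $T$ Borel. Simple sets are closed under countable intersections, under finite unions, and under gluing along a countable Borel partition of $\Theta$. Call a Borel set $E$ \emph{regular} if for every $\delta>0$ it includes a simple set $F$ with $\mu(E_\theta\setminus F_\theta)\le\delta$ for all $\theta$.

Finite unions of such rectangles form an algebra of simple sets. Suppose that $E^1,E^2,\ldots$ are regular, and let $F^j$ approximate $E^j$ to within $\delta2^{-j-1}$. Then $\bigcap_jF^j$ approximates $\bigcap_jE^j$ to within $\delta$. For $E=\bigcup_jE^j$, let $J(\theta)$ be the least $J$ with $\mu(E_\theta\setminus\bigcup_{j\le J}F^j_\theta)\le\delta$. This function is finite and Borel, so gluing the finite unions gives a simple approximation of $E$. By the monotone class theorem, every Borel set is regular.

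Apply this to $\{(\theta,x):f_\theta(x)=y\}$ with $\delta=1/i$, to obtain $F^{i,y}$. Countably many Borel sets $T$ occur in these approximations. The maps $\theta\mapsto F^{i,y}_\theta$ and $\theta\mapsto\{f_\theta=y\}$ into the measure algebra of $\mu$, which is a Polish space, are Borel by Fubini's theorem. Countably many Borel maps into Polish spaces can be made continuous by a suitable Polish topology on $\Theta$ \citep[Theorem 13.11, applied to their product]{Kec95}. Do so for these maps and for the indicators of the sets $T$. Each $T$ is then open, so each $F^{i,y}$ is closed.
\end{proof}

From now on $\Theta$ carries this topology, and we identify sets of parameters with the corresponding subclasses. If there is no basis, then there is a family of concepts whose disagreement persists at arbitrarily small scales.

\begin{lemma}\label{lem:core}
Suppose that there is no basis for $(\mu,\cC)$. Then there are a nonempty Polish subspace $G\subseteq\Theta$ and Borel sets $D_\theta\subseteq\cX$, for $\theta\in G$, such that
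\begin{enumerate}[nosep]
\item each $D_\theta$ has positive mass and contains no atom of $\mu$;
\item the sets $D_\theta$ vary continuously on $G$;
\item if $A\subseteq D_\theta$ has positive mass, then there are $\theta'\in G$ arbitrarily close to $\theta$ with $\mu(A\cap\{f_{\theta'}\ne f_\theta\})>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basis}, for some $\gamma>0$ the space $\Theta$ is not a countable union of $\gamma$-thin sets. Let $U$ be the union of all open sets that are such countable unions. Since $\Theta$ is second countable, $U$ is itself one. So $G_0:=\Theta\setminus U$ is closed and nonempty. If $O$ is open and $O\cap G_0$ is $\gamma$-thin, then $O\subseteq U$. Hence no nonempty relatively open subset of $G_0$ is $\gamma$-thin.

For the rest of the proof, open sets are relative to $G_0$. For $\theta\in G_0$, let $D_\theta:=\bigcap_j\DIS(O_j)$, where $O_1\supseteq O_2\supseteq\cdots$ is a neighborhood base at $\theta$. Modulo null sets, $D_\theta\subseteq\DIS(O)$ for every open $O\ni\theta$, and
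\[
v(\theta):=\mu(D_\theta)=\inf_{O\ni\theta}\mu(\DIS(O))\ge\gamma.
\]
If $x$ is an atom, continuity in measure forces all concepts near $\theta$ to agree at $x$, so $x\notin D_\theta$. This gives the first item.

The function $v$ is upper semicontinuous. By Baire's theorem, its points of continuity form a dense $G_\delta$ subset $G$ of $G_0$, which is a Polish space. Given $\theta\in G$ and $\delta>0$, choose an open $O\ni\theta$ such that $\mu(\DIS(O))<v(\theta)+\delta$ and $v>v(\theta)-\delta$ on $O$. For $\theta'\in O$, both $D_\theta$ and $D_{\theta'}$ lie in $\DIS(O)$ modulo null sets, so $\mu(D_\theta\triangle D_{\theta'})\le3\delta$. This gives the second item.

Suppose that the third item fails in an open $O\ni\theta$. Then $f_{\theta'}=f_\theta$ almost everywhere on $A$ for all $\theta'\in O\cap G$. By density and continuity, this holds for all $\theta'\in O$. So $A\cap\DIS(O)$ is null, contradicting $A\subseteq D_\theta$ and $\mu(A)>0$.
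\end{proof}

\subsection{Shattering a Cantor Set}\label{sec:flip}

\begin{lemma}\label{lem:flip}
If there is no basis for $(\mu,\cC)$, then $\cC$ shatters a Cantor set.
\end{lemma}

\begin{proof}
Take $G$ and $D_\theta$ from Lemma~\ref{lem:core}, and fix a complete compatible metric on $G$. Pick $\theta_0\in G$, and then $i_0$ and $y$ such that $F^{i_0,-y}_{\theta_0}\cap D_{\theta_0}$ has positive mass.

\textbf{(i) Tables.} A \emph{table} has finitely many rows and columns. Each row $r$ carries a parameter $\theta_r\in G$. Each column $u$ carries a cylinder $Z_u\subseteq\cX$, and these cylinders are disjoint. Each entry $(r,u)$ is either \emph{free}, or \emph{flipped} with some index $i\ge1$. Define
\[
E_{r,u}:=\begin{cases}F^{i_0,-y}_{\theta_r}\cap D_{\theta_r}&\text{if $(r,u)$ is free},\\[2pt] F^{i,y}_{\theta_r}&\text{if $(r,u)$ is flipped with index $i$},\end{cases}
\qquad A_u:=Z_u\cap\bigcap_rE_{r,u}.
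\]
The table is \emph{valid} if $\mu(A_u)>0$ for every column. On $A_u$, the concept of row $r$ equals $-y$ if the entry is free and $y$ if it is flipped. Three operations preserve validity.

\emph{Copying a row}, with its parameter and its entries, changes no set $A_u$.

\emph{Splitting a column} $u$ is possible when it has a free entry. In that case $A_u$ contains no atom. So $Z_u$ includes two disjoint cylinders that both meet $A_u$ in positive mass. They replace $u$ as two columns, each inheriting the entries of $u$.

\emph{Flipping a free entry} $(r,u)$ is possible while moving $\theta_r$ by an arbitrarily small amount and leaving the rest of the table unchanged. Indeed, $A_u\subseteq D_{\theta_r}$, and $f_{\theta_r}=-y$ on $A_u$. By Lemma~\ref{lem:core}, there is a $\theta'\in G$, as close to $\theta_r$ as we wish, with $\mu(A_u\cap\{f_{\theta'}=y\})>0$. By Lemma~\ref{lem:regular}, $\mu(A_u\cap F^{i,y}_{\theta'})>0$ for some $i$. Replace $\theta_r$ by $\theta'$ and declare the entry flipped with index $i$. Column $u$ then still has positive mass. So do the finitely many other columns if $\theta'$ is close enough to $\theta_r$, because their masses depend continuously on $\theta_r$.

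\textbf{(ii) The stages.} We build a valid table for each $j\ge0$. Its columns are named by the strings $u\in\{0,1\}^j$. Its rows are named by the chains
\[
\emptyset=V_0\subseteq V_1\subseteq\cdots\subseteq V_j\subseteq\cantor,
\]
where $V_l$ is a union of cylinders of length $l$. An entry is flipped exactly when $[u]\subseteq V_j$.

At stage $0$ there is one row, with parameter $\theta_0$, and one column, with cylinder $\cX$. Its entry is free. To pass from stage $j-1$ to stage $j$, first split each column $u$ into $u0$ and $u1$. This is allowed, since the row of the all-empty chain is entirely free. Next, replace each row by one copy for every choice of $V_j\supseteq V_{j-1}$. Finally, in each row flip one at a time the entries with $[u]\subseteq V_j\setminus V_{j-1}$, moving the parameter of the row by at most $2^{-j}$ in total.

\textbf{(iii) The limit.} For $z\in\cantor$, let $z|j$ denote its prefix of length $j$. The cylinders $Z_{z|j}$ decrease strictly, so they meet in a single point $\varphi(z)$. The map $\varphi$ is continuous and injective.

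Let $V\subseteq\cantor$ be open. For $j\ge1$, let $V_j$ be the union of the cylinders of length $j$ inside $V$, so that $V=\bigcup_jV_j$. Let $\theta^j$ be the parameter of the row $(V_0,\ldots,V_j)$ at the end of stage $j$. These parameters form a Cauchy sequence, with a limit $\theta\in G$.

Fix $z$, and pick $x_j\in A_{z|j}$ at the end of stage $j$. Then $(\theta^j,x_j)\to(\theta,\varphi(z))$. If $z\notin V$, the corresponding entry is free at every stage, so $(\theta^j,x_j)\in F^{i_0,-y}$ for all $j$. If $z\in V$, the entry is flipped at some stage with an index $i$, which all later stages inherit. Then $(\theta^j,x_j)\in F^{i,y}$ for all large $j$. Both sets are closed, so in each case the limit belongs to the same set. Therefore $f_\theta(\varphi(z))=y$ if and only if $z\in V$.
\end{proof}

\subsection{Choosing the Basis Measurably}\label{sec:uniform}

Lemma~\ref{lem:flip} proves the first claim of Theorem~\ref{thm:dichotomy}. For the second we use two facts from descriptive set theory. Let $\mathcal M$ be a standard Borel space and $\mathcal Y$ a compact metrizable space, and give the closed subsets of $\mathcal Y$ the Hausdorff topology.

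\begin{itemize}
\item The Burgess--Hillard theorem \citep[Theorem 35.43]{Kec95}. Let $\cF$ be a Borel family of closed subsets of $\mathcal Y$ that contains all closed subsets of its members. Let $A\subseteq\mathcal M\times\mathcal Y$ be analytic, and suppose that each section of $A$ over $\mathcal M$ is covered by countably many members of $\cF$. Then $A$ is covered by countably many Borel sets, all of whose sections belong to $\cF$.
\item If a Borel subset of $\mathcal M\times\mathcal Y$ has compact sections, then the map from a point of $\mathcal M$ to its section is Borel \citep[Theorem 28.8]{Kec95}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Let $\mathcal M$ and $\mathcal Y$ be the spaces of probability measures on $\cX$ and on $\cX\times\{-1,1\}$, with the weak topology. Let $P_{\mu,f}\in\mathcal Y$ be the law of $(X,f(X))$ for $X\sim\mu$. The set $A:=\{(\mu,P_{\mu,f}):\mu\in\mathcal M,\ f\in\cC\}$ is a Borel image of $\mathcal M\times\Theta$, so it is analytic. For $\Gamma\subseteq\mathcal Y$ define
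\[
w(\Gamma):=\sup_l\sum_{u\in\{0,1\}^l}\ \sum_{y=\pm1}\ \sup_{P\in\Gamma}P([u]\times\{y\}),
\]
with $\sup\emptyset=0$. Each map $P\mapsto P([u]\times\{y\})$ is continuous. So $w$ is unchanged by taking closures, and is Borel on closed sets. It is also monotone.

Fix $\gamma>0$, and let $\cF$ consist of the closed sets with $w\le1+\gamma$. Suppose that $\cC'$ is $\gamma$-thin under $\mu$, and let $g\in\cC'$ and $D=\DIS(\cC')$. For $f\in\cC'$,
\[
P_{\mu,f}([u]\times\{y\})\le\mu\big(([u]\cap\{g=y\})\setminus D\big)+\mu([u]\cap D).
\]
Summing over $u$ and $y$ shows that the closure of $\{P_{\mu,f}:f\in\cC'\}$ is in $\cF$. By Lemmas~\ref{lem:flip} and~\ref{lem:basis}, each section of $A$ is thus covered by countably many members of $\cF$. The two facts above give Borel maps $\Gamma_j:\mathcal M\to\cF$, for $j\ge1$, such that every $P_{\mu,f}$ with $f\in\cC$ lies in some $\Gamma_j(\mu)$. Define, with the ratio read as $0$ when its denominator vanishes,
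\[
\psi_{j,y}(\mu,x):=\liminf_{l\to\infty}\ \sup_{P\in\Gamma_j(\mu)}\frac{P([x|l]\times\{y\})}{\mu([x|l])},
\qquad B_{j,y}(\mu):=\{x:\psi_{j,-y}(\mu,x)<1\}.
\]
These are Borel jointly in $(\mu,x)$.

Suppose that $P_{\mu,f}\in\Gamma_j(\mu)$. By martingale convergence, $\psi_{j,f(x)}(\mu,x)\ge1$ for almost every $x$. Hence $f=y$ almost everywhere on $B_{j,y}(\mu)$, so this set is pure. By Fatou's lemma,
\[
\int(\psi_{j,1}+\psi_{j,-1})\,d\mu\le w(\Gamma_j(\mu))\le1+\gamma.
\]
The integrand is at least $1$ almost everywhere, and at least $2$ outside $B_{j,1}(\mu)\cup B_{j,-1}(\mu)$. So this union has mass at least $1-\gamma$. Listing the sets $B_{j,y}$ for all $j$, $y$ and $\gamma\in\{1,1/2,1/3,\ldots\}$ gives the required basis.
\end{proof}

\section{Active Learning Lower Bound}\label{sec:lower}

We turn to Theorem~\ref{thm:lower}. Let $\varphi$ and $y$ be as in Definition~\ref{def:cantor}. The image of $\varphi$ is Borel and $\varphi^{-1}$ is Borel on it, so we identify this image with $\cantor$. Let $\mu$ be the uniform measure on it, and let the distance between two sequences be $2^{-i}$, where $i$ is the first position at which they differ. The nearest-neighbor rule breaks ties by sample index. For each open set $V$ there is a target in $\cC$ whose label on $\cantor$ is $y$ exactly on $V$. Its values elsewhere play no role. There is no noise in this section.

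We draw $V$ at random. For $j\ge1$, call the $N_j:=4^{j+1}$ cylinders of length $2j+2$ the \emph{cells of level $j$}. Mark each of them with probability $p_j:=2^{-j-2}$, independently across cells and levels. Let $V_j$ be the union of the marked cells of level $j$, and let $V:=\bigcup_jV_j$. Since $\sum_jp_j=1/4$, we have $\mu(V)\le1/2$ with probability at least $1/2$.

\begin{lemma}\label{lem:nn}
For almost every marking, the $1$-nearest-neighbor rule has $R_\nn(m)\le9/\sqrt m$ for all large $m$.
\end{lemma}

\begin{proof}
The number of marked cells of level $j$ is binomial with mean $2^j$. By a Chernoff bound and the Borel--Cantelli lemma, almost surely $\mu(V_j)\le2^{-j-1}$ for all large $j$. Fix such a marking.

Let $X$ be a test point and $X'$ its nearest neighbor among $X_1,\ldots,X_m$. The bitwise difference $Z:=X\oplus X'$ is a function of $(X\oplus X_i)_{i\le m}$, which is independent of $X$. Hence each of $X$ and $X'=X\oplus Z$ is uniform and independent of $Z$. If the rule errs, then for some $j$ one of the two points is in $V_j$, and the two lie in different cells of level $j$. The latter event depends only on $Z$, and has probability $(1-1/N_j)^m\le\min(1,N_j/m)$. Therefore
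\[
R_\nn(m)\le2\sum_j\mu(V_j)(1-1/N_j)^m\le2\sum_j\min\Big(2^{-j-1},\frac{2^{j+1}}m\Big)+e^{-\Omega(m)}\le\frac8{\sqrt m}+e^{-\Omega(m)}.
\]
The term $e^{-\Omega(m)}$ accounts for the finitely many exceptional levels.
\end{proof}

\begin{lemma}\label{lem:active}
Fix an active learner. For almost every marking with $\mu(V)\le1/2$, the following holds for all large $j$: with budget $4^j$, the learner has risk greater than $2^{-j-5}$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix $j$ and let $V':=\bigcup_{i\ne j}V_i$. Condition on the pool, on the learner's randomness, and on the marks at all levels other than $j$, and assume $\mu(V')\le1/2$. At each query, reveal the mark of the level-$j$ cell containing the queried point. This determines the answer. Condition also on the revealed marks. The output $h$ is now fixed, and the unrevealed marks are still independent with parameter $p_j$.

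For an unrevealed cell $Q$ of level $j$, let
\[
a_Q:=N_j\,\mu\big((Q\setminus V')\cap\{h\ne y\}\big),\qquad b_Q:=N_j\,\mu\big((Q\setminus V')\cap\{h=y\}\big).
\]
Let $\xi_Q$ equal $a_Q$ if $Q$ is marked, and $b_Q$ otherwise. These variables are independent and lie in $[0,1]$, and $\risk(h)\ge\sum_Q\xi_Q/N_j$. At most $4^j=N_j/4$ cells were revealed, so $\sum_Q(a_Q+b_Q)\ge N_j/2-N_j/4$. As $p_j\le1/2$, we get $\E[\sum_Q\xi_Q]\ge p_jN_j/4=2^{j-2}$. By a Chernoff bound, the sum exceeds $2^{j-3}$ except with probability $\exp(-2^{j-5})$. Removing the conditioning,
\[
\P\big[\mu(V)\le1/2\text{ and }\risk(h)\le2^{-j-5}\big]\le\exp(-2^{j-5}).
\]
By Markov's inequality, the markings with $\mu(V)\le1/2$ for which the claim fails at level $j$ have probability at most $2\exp(-2^{j-5})$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The nearest-neighbor rule is itself an active learner that queries the first points of the pool. Choose a marking with $\mu(V)\le1/2$ that satisfies Lemma~\ref{lem:nn}, and satisfies Lemma~\ref{lem:active} both for this rule and for the given learner. Both learners have $R(4^j)\ge2^{-j-6}$ for large $j$. For small $\epsilon$, take the largest $j$ with $2^{-j-6}>\epsilon$. Then $2^j\ge2^{-7}/\epsilon$, so both label complexities are at least $4^j\ge2^{-14}\epsilon^{-2}$. Lemma~\ref{lem:nn} gives $\Lambda_\nn(\epsilon)\le\lceil81\epsilon^{-2}\rceil$ for small $\epsilon$.
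\end{proof}

\section{Proof of the Characterization}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (e). Theorem~\ref{thm:dichotomy} and Lemma~\ref{lem:basis} give (d). If $\cX$ is countable, (a) follows by running \alg\ with the singletons. Otherwise identify $\cX$ with $\cantor$. The limiting frequencies of the cylinders in the pool define a Borel function of the pool that equals $\mu$ almost surely. Run \alg\ with the basis that Theorem~\ref{thm:dichotomy} assigns to this measure. This learner is measurable, and almost surely it behaves as \alg\ with the fixed basis $(B_k(\mu))_k$. Theorem~\ref{thm:metric} gives (a).

We showed in Section~\ref{sec:activizers} that (a) implies (b), and Theorem~\ref{thm:lower} shows that (b) implies (e).

Assume (d). Run \Test\ and $\Simulate(K)$ with the standard balls, reserving the first $Kn$ pool points for \Simulate, and output $S_0$ if it is returned. Lemma~\ref{lem:simulate} gives (c).

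Finally, suppose that (c) holds and (e) fails. Take $\mu$ from Section~\ref{sec:lower} and $K=2^{22}$. Consider the active learner that recovers $Kn$ labels and applies the nearest-neighbor rule to them. Choose a marking with $\mu(V)\le1/2$ that satisfies Lemmas~\ref{lem:nn} and~\ref{lem:active} for this learner. For large $j$, the rule has expected risk at most $9\cdot2^{-j-11}$ on $K4^j$ correctly labeled points. By Markov's inequality, the active learner with budget $4^j$ has risk above $2^{-j-5}$ with probability at most $9/64+o(1)$. This contradicts Lemma~\ref{lem:active}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
A class that shatters a Cantor set realizes all labelings of an infinite set: pick one point from each of infinitely many disjoint cylinders. This gives the first item. For the second, merge the bases of the given classes and close the result under finite intersections.

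The real-analytic functions form a Borel subset of $C^\infty(\reals^d)$, so the third class is measurable. Suppose that it shatters a Cantor set $Q\subseteq\reals^d$. Since the sets $\{g\le0\}$ are closed, it must be the sets $\{g>0\}$ that cut out the open subsets of $Q$. Choose a connected analytic submanifold $M$ of least dimension that includes a Cantor subset $Q'$ of $Q$. Let $A\subseteq Q'$ be a Cantor set that is nowhere dense in $Q'$, and take an analytic $g$ with $\{g>0\}\cap Q=Q\setminus A$. By continuity $g$ vanishes on $A$, yet it does not vanish identically on $M$. At each of its zeros in $M$, some partial derivative of $g|_M$ in local coordinates, possibly of order zero, vanishes and has nonzero gradient. So these zeros are covered by countably many connected analytic submanifolds of lower dimension. One of them meets $A$ in an uncountable Borel set, and hence includes a Cantor subset of $Q$. This contradicts the choice of $M$.

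For the negative examples, every open subset of $\reals^d$ equals $\{g>0\}$ for some smooth $g$. Every closed subset of a Cantor set on a circle is the intersection of the circle with a closed convex set. Theorem~\ref{thm:lower} applies in both cases.
\end{proof}

\section{Discussion}\label{sec:discussion}

We have shown that active learning improves on every passive learner, under every marginal, exactly when the class shatters no Cantor set. Whenever this is so, the improvement can be obtained by trusting homogeneous balls in a suitable metric and querying the rest.

The guarantee is asymptotic, and the point from which it holds depends on the instance. It does not replace finite-sample bounds such as those of \citet{KSU18}, which also allow arbitrary noise. Some restriction on the noise is necessary for a statement about all passive learners, since \citet{Han12} shows that universal activizers need not exist in the agnostic setting, even for VC classes. Our lower bound uses noiseless labels, and we have not determined whether the same classes are excluded when only positive noise rates are allowed.

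The main remaining question concerns unlabeled data. \alg\ needs a finite pool once the metric is given, but our general choice of metric uses the whole pool. It would be interesting to know which classes have a universal activizer that reads finitely many unlabeled points, and for which of them the metric can be computed efficiently.

\end{document}
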